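# Guaranteed Condition Estimation and Preconditioning Have the Exponent of Matrix Multiplication in Exact Real Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed precision solvers for the normal equations rely on two shortcuts: a heuristic condition estimate selects the precision, and a random sketch supplies the preconditioner. We show that either task, once it must succeed on every input, is as hard as matrix multiplication. Our model is exact real arithmetic with square roots and comparisons, and the lower bounds also hold for algorithms that guess and verify. Let $\omega$ be the exponent of matrix multiplication. Estimating the condition number of a triangular matrix of order $n$, within any factor that depends only on $n$, takes $\Omega(n^\omega)$ operations. In this model, and up to a factor $n^{o(1)}$, this proves Demmel's conjecture that a guaranteed estimate is no cheaper than the inverse. Estimating the logarithm of the condition number within an integer factor $c\le n/10^4$, plus an additive term that depends on $n$, takes $\Omega(n^2+n^\omega/c^{\omega-1})$ operations, and the exponent is attained. For $m\times n$ matrices with $m\ge2n$ polynomial in $n$, computing a triangular preconditioner that always reduces $\kappa(A)$ to $\kappa(A)^\theta$, $\theta<1$, up to a dimensional factor, has the same exponent as forming $A^TA$. Thus deterministic algorithms match the exponents of the randomized ones if and only if $\omega=2$. The proofs use matrices with very large condition numbers and give no bounds on bit complexity.

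**MSC codes.** 65F35, 65F08, 68Q17

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $n$, and let $b\in\mathbb R^m$. A nonsingular upper triangular matrix $R$ turns the normal equations $A^TAx=A^Tb$ into
$$A_p^TA_p\,y=A_p^Tb,\qquad Rx=y,\qquad\text{where}\quad A_p\equiv AR^{-1}.\tag{1.1}$$
Garrison and Ipsen [16] show that errors in $R$ have little effect on the sensitivity of (1.1), and they exploit this by computing $R$ in low precision. Two steps of their algorithm use fast methods that can fail. We determine what these steps cost when failure is not allowed.

**Condition estimation.** The precision is chosen from a heuristic estimate of $\log\kappa(A)$. We consider the favorable case in which a triangular factor $T$ of $A$ is already available, and ask for a number $\hat\kappa$ with
$$\kappa(T)^{1/c}/f\;\le\;\hat\kappa\;\le\; f\,\kappa(T).\tag{1.2}$$
Here $f\ge1$ can be any function of $n$. The case $c=1$ is the usual notion of a guaranteed estimate. For $c>1$, only the number of digits of $\kappa(T)$ is required, and only within a factor $c$.

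**Preconditioning.** The matrix $R$ comes from a random sketch of $A$. Since a mediocre preconditioner is often adequate, one might hope for a cheap deterministic substitute. We ask only for
$$\kappa(AR^{-1})\le f\,\kappa(A)^\theta,\qquad 0\le\theta<1,\tag{1.3}$$
where $f\ge 1$ can be any function of $m$ and $n$.

One can satisfy (1.2) for $f\ge n$ by inverting $T$, and (1.3) by a Cholesky factorization of $A^TA$. For $c=1$, we show that both of these obvious methods have the optimal exponent.

### 1.1. Contributions and Overview

All results concern exact real arithmetic, and algorithms that never return a wrong answer.

1. Guaranteed condition estimation of triangular matrices takes $\Omega(n^\omega)$ operations, however large $f$ is (Theorem 4.1). This proves a conjecture of Demmel [10] in this model, at the level of exponents.
2. We determine the trade-off between cost and accuracy. For $c=\lceil n^\beta\rceil$, $0\le\beta<1$, and $f\ge n$, the exponent of (1.2) is $\max\{2,\ \omega-\beta(\omega-1)\}$ (Theorem 4.3 and Corollary 4.5).
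3. For $m\ge 2n$ polynomial in $n$, a triangular preconditioner with the guarantee (1.3) has the same exponent as the product $A^TA$ (Theorem 5.1 and Corollary 5.2). If $\omega>2$, randomized sketching is polynomially faster than every deterministic method for suitable $m$.
4. These bounds follow from a general theorem: verifying a bilinear map to arbitrarily small tolerance costs at least a twelfth of its border rank, even when guesses are free (Theorem 3.4 and Corollary 3.5).

**Overview.** Notation and background (Section 1.2) and earlier work (Section 2) come first. We then treat approximate verification (Section 3), and apply it to condition estimation (Section 4) and to preconditioning (Section 5).

### 1.2. Notation

The two-norm is $\|\cdot\|$, and $\kappa(A)\equiv\|A\|\|A^\dagger\|$. A tuple of matrices, viewed as a vector, carries the Euclidean norm.

A *quadratic map* is a polynomial map that is homogeneous of degree two. It has *length* at most $r$ if all its components are linear combinations of the same $r$ products of two linear forms. The linear and quadratic Taylor terms of a map $g$ at a given point are $g^{(1)}$ and $g^{(2)}$.

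A bilinear map has *rank* at most $r$ if its components are linear combinations of $r$ products, each of a linear form in the first argument and a linear form in the second. Its *border rank* $\underline R$ is the least $r$ for which it is a limit of complex bilinear maps of rank at most $r$. We identify bilinear maps with trilinear forms.

The product of an $n_1\times n_2$ and an $n_2\times n_3$ matrix is denoted by $\langle n_1,n_2,n_3\rangle$. The exponent of the operation count for $\langle n,\lceil n^\alpha\rceil,n\rangle$ is $\omega(\alpha)$, and $\omega\equiv\omega(1)$.

We use two groups of known facts.

**Lemma 1.1** ([24], [22], [6, Chapters 14, 15, 20]).

1. The direct sum of $r$ copies of $\langle n_1,n_2,n_3\rangle$ has border rank at least $r(n_1n_2n_3)^{\omega/3}$.
2. $\underline R\langle n_1,n_2,n_3\rangle$ is symmetric in $n_1,n_2,n_3$, and $\underline R\langle n,m,n\rangle\ge n^{\omega(\alpha)}$ for $m\ge n^\alpha$.
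3. Border rank is subadditive and does not increase under restriction. The complex tensors of border rank at most $r$ form a Zariski closed set.

**Lemma 1.2** ([3], [27]).

1. Sets and functions defined by first-order formulas in real polynomial inequalities are semialgebraic.
2. A semialgebraic set of positive volume has an interior point. A semialgebraic function on a subset of $\mathbb R^N$ is $C^2$ on an open semialgebraic set that differs from its domain by a set of volume zero.
3. In a semialgebraic family of subsets of $\mathbb R$, the number of connected components is bounded.

## 2. Existing Work

The estimators of LINPACK [8] and of Hager [17] take $O(n^2)$ operations for a triangular matrix. Both can be wrong by arbitrarily large factors [9], [18, Chapter 15]. Dixon's randomized estimator [13] is equally cheap and is accurate with high probability. Precision thresholds based on the condition number appear in [15, 16].

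Demmel [10] conjectured that an estimate of guaranteed quality costs as much as the inverse. The closest result to ours is by Demmel, Diament and Malajovich [11]. They show that condition estimation is at least as hard as testing whether a product of two matrices is zero. Their reduction holds in the bit model and over the rational or algebraic numbers, but not over the reals, and they leave the hardness of the zero test as a conjecture. We use the same classical device of hiding a product in the inverse of a block triangular matrix.

Randomized preconditioners for least squares go back to Rokhlin and Tygert [23] and to Blendenpik [1]. Gaps between deterministic and randomized linear solvers are known when the matrix is accessible only through matrix-vector products [12]. Our algorithms have unrestricted access to the entries.

In algebraic complexity, lower bounds in terms of matrix multiplication for *exact* decision and computation problems are due to Lickteig [21] and to Bürgisser, Karpinski and Lickteig [7]. We claim no novelty for exact tests by rational operations. An estimator, however, need not test any algebraic identity, and it may take square roots. Section 3 overcomes both difficulties.

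Our proofs borrow three further ideas. Reading off products from second-order Taylor terms is due to Strassen [25]. Perturbing a degenerate equation before solving it implicitly appears in Bürgisser's work on factors [5]. Moving subspaces to a Borel-fixed position follows Landsberg and Michałek [20].

## 3. Approximate Verification

We define the model (Section 3.1), show that small semialgebraic functions have small second derivatives at most points (Section 3.2), and derive a lower bound for verifiers (Section 3.3).

### 3.1. Programs and verifiers

We use algebraic computation trees [2], extended by guesses.

**Definition 3.1.** A *program* is a finite rooted tree that operates on real inputs.

- A *free* node forms an affine combination of available values, with arbitrary real coefficients, or guesses an arbitrary real number.
- A *counted* node multiplies or divides two values, takes a square root, or branches three ways on the sign of a value.

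A run ends at a leaf, where it returns an answer or gives up. It also gives up if it divides by zero or takes the root of a negative number. The *cost* is the largest number of counted nodes on a path. A program *solves* a problem on an input if some run returns an answer and every returned answer is correct.

The *complexity* of (1.2) or (1.3) is the least $s$ with the following property: for every $K$, some program of cost at most $s$ solves the problem on all inputs with condition number at most $K$.

The program may depend on $K$, so it can be tuned to a unit roundoff. The *operation count* of an algorithm also includes additions and accesses to input entries, so it is at least the cost. Randomized algorithms that never err are covered as well. Treat their random numbers as guesses, and give up after twice the expected count.

**Definition 3.2.** Let $F:\mathbb R^N\to\mathbb R^M$ be a quadratic map, and let $Z\subset\mathbb R^M$ be nonempty, closed and semialgebraic. Set
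$$\varphi\equiv\max_{x\in[0,1]^N}\|F(x)\|,\qquad \rho\equiv\sqrt N+\varphi+4 .$$
An *$(F,Z,\delta)$-verifier* is a program with input $(x,y)$ that either accepts or gives up, such that

- (V1) for every $x\in[0,1]^N$, some run accepts $(x,F(x))$;
- (V2) if a run accepts $(x,y)$ with $\|x\|,\|y\|\le\rho$, then $\operatorname{dist}(y-F(x),Z)\le\delta$.

The set $Z$ describes the errors that the verifier may overlook. It equals $\{0\}$ everywhere except in Section 4.2.

### 3.2. Small semialgebraic functions

A small function can have large derivatives, but only if it oscillates. The members of a semialgebraic family cannot oscillate often.

**Lemma 3.3.** For every semialgebraic family of real functions $h$ on subsets of $[0,1]^N$, there is a constant $\gamma$ with the following property. If $|h|\le\delta$ on its domain, then outside a semialgebraic set of volume at most $\gamma\delta^{1/3}$ the function $h$ is $C^2$ and all its second partial derivatives are at most $\delta^{1/3}$ in magnitude.

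*Proof.* First consider a semialgebraic family of $C^1$ functions $g$ on open subsets of the cube, and suppose that $|g|\le\sigma$. On each line parallel to the $j$th axis, the set where $\partial_jg\ge\tau$ has a bounded number of components. The bound is uniform in $g$, $\tau$ and the line, by Lemma 1.2. Each component has length at most $2\sigma/\tau$. The same holds where $\partial_jg\le-\tau$. Fubini's theorem gives
$$\operatorname{vol}\{|\partial_jg|\ge\tau\}\le\gamma'\sigma/\tau,\tag{3.1}$$
where $\gamma'$ depends only on the family.

Restrict $h$ to the open set of points near which it is $C^2$. This discards a set of volume zero. Apply (3.1) to $h$ with $(\sigma,\tau)=(\delta,\delta^{2/3})$. Then apply it to $\partial_ih$, on the open set where $|\partial_ih|<\delta^{2/3}$, with $(\sigma,\tau)=(\delta^{2/3},\delta^{1/3})$. These restricted functions again form semialgebraic families. Each of the $N+N^2$ exceptional sets has volume $O(\delta^{1/3})$. ∎

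### 3.3. A lower bound for verifiers

A verifier computes nothing, and the equations it checks can be degenerate. We replace them by a nondegenerate system whose solution can be differentiated.

**Theorem 3.4.** Let $F$ and $Z$ be as in Definition 3.2, and let $s\ge0$ be an integer. For every $\eta>0$ there is $\delta>0$ with the following property.

If an $(F,Z,\delta)$-verifier of cost at most $s$ exists, then there are a nonempty open set $U\subset\mathbb R^N$ and a $C^2$ map $e:U\to Z$ such that, at every point of $U$, the quadratic map $F+e^{(2)}$ is within distance $\eta$ of a quadratic map of length at most $6s$.

*Proof.* The proof has four steps.

*Step 1: From a path to equations.* The program has at most $3^s$ leaves. By (V1), one leaf accepts $(x,F(x))$ for all $x$ in a subset of the cube of volume at least $3^{-s}$.

Eliminate the affine nodes on the path to this leaf. With new variables $v,v'$, describe each counted node by at most two equations:

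| node | equations |
|---|---|
| $v=gh$ | $g\cdot h=v$ |
| $v=g/h$ | $v\cdot h=g,\quad h\cdot v'=1$ |
| $v=\sqrt g$ | $v\cdot v=g,\quad v'\cdot v'=v$ |
| $g=0$ | $0\cdot0=g$ |
| $\pm g>0$ | $v\cdot v=v',\quad (\pm g)\cdot v'=1$ |

Collect the guesses and new variables in a vector $z$, and set $w\equiv(y,z)$. The leaf accepts $(x,y)$ if and only if, for some $z$,
$$q_i(x,w)\equiv\ell_i(x,w)\,\ell_i'(x,w)-\ell_i''(x,w)=0,\qquad 1\le i\le 2s,\tag{3.2}$$
where $\ell_i,\ell_i',\ell_i''$ are affine. Trivial equations are added if necessary.

The equations involve $z$ only through $6s$ linear forms. After a linear change of variables we may therefore assume $z\in\mathbb R^{6s}$. After rescaling $z$, we may also assume that
$$W\equiv\{x\in[0,1]^N:\ (x,F(x),z)\text{ solves (3.2) for some }\|z\|\le1\}$$
has volume at least $3^{-s}/2$. Indeed, the corresponding sets for $\|z\|\le1,2,3,\dots$ increase to a set of volume at least $3^{-s}$.

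*Step 2: A penalized solution.* Let $\lambda>0$ and $a\in\mathbb R^{M+6s}$ with $\|a\|\le1$. For $x\in W$, let $w(x)=(y(x),z(x))$ be the lexicographically least minimizer of
$$\|w-a\|^2+\lambda\sum_iq_i(x,w)^2 .$$
Comparison with the exact solution in the definition of $W$ shows that the minimum is at most $(\varphi+2)^2$. Hence
$$\|w(x)\|\le\varphi+3,\qquad\sum_iq_i(x,w(x))^2\le(\varphi+2)^2/\lambda .$$

Let $0<\delta'\le1$. In the compact set $[0,1]^N\times\{\|w\|\le\varphi+3\}$, the function $\sum_iq_i^2$ is bounded away from zero on the points at distance at least $\delta'$ from the solutions of (3.2). So for large $\lambda$, and all $a$, every point $(x,w(x))$ is within $\delta'$ of an exact solution. Condition (V2) applies to that solution. If $\delta'$ is small enough, the uniform continuity of $F$ on bounded sets gives
$$\operatorname{dist}(y(x)-F(x),Z)\le2\delta,\qquad x\in W.\tag{3.3}$$
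Fix such a $\lambda$.

*Step 3: The second derivative has small length.* The minimizer satisfies $G(x,w(x))=a$, where
$$G(x,w)\equiv w+\lambda\sum_i\Big[(q_i\ell_i)\,\nabla_w\ell_i'+(q_i\ell_i')\,\nabla_w\ell_i-q_i\,\nabla_w\ell_i''\Big].$$
The three gradients are constant vectors. At any point, $G^{(2)}$ is therefore a linear combination, with vector coefficients, of the $6s$ products
$$\ell_i^{(1)}\,\ell_i'^{(1)},\qquad q_i^{(1)}\,\ell_i^{(1)},\qquad q_i^{(1)}\,\ell_i'^{(1)} .$$

For each $x$, Sard's theorem shows that almost every $a$ is a regular value of $G(x,\cdot)$. By Fubini's theorem, we can fix $a$ with $\|a\|\le 1$ that is a regular value for almost every $x$. The map $w(\cdot)$ is semialgebraic. Hence, for almost every $x\in W$, it is $C^2$ near $x$ and the Jacobian $D_wG$ is nonsingular at $(x,w(x))$.

At such a point, the quadratic terms in $G(x+\xi,w(x+\xi))=a$ give
$$w^{(2)}(\xi)=-(D_wG)^{-1}\,G^{(2)}\big(\xi,\,w^{(1)}(\xi)\big).$$
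Thus $w^{(2)}$, and with it $y^{(2)}$, has length at most $6s$.

*Step 4: Removing the error.* Let $e(x)$ be the lexicographically least point of $Z$ nearest to $y(x)-F(x)$, and set
$$h(x)\equiv y(x)-F(x)-e(x).$$
By (3.3), $\|h\|\le2\delta$ on $W$.

The set $W$ and the maps $w$, $e$, $h$ are defined by first-order formulas whose parameters are $\lambda$, $a$ and the coefficients in (3.2). So $h$ belongs to a semialgebraic family that depends only on $F$, $Z$ and $s$. Apply Lemma 3.3 to its components. If $\delta$ is small enough in terms of $F,Z,s,\eta$, then $\|h^{(2)}\|\le\eta$ outside a set of volume at most $3^{-s}/4$.

Remove this set from $W$, together with the null set from Step 3 and the null set where $e$ is not $C^2$. What remains is semialgebraic and has positive volume, so it contains a nonempty open set $U$. On $U$ we have $F+e^{(2)}=y^{(2)}-h^{(2)}$. ∎

For a quadratic map $H$ of a pair $x=(x_1,x_2)$, define the *mixed part*
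$$H^\flat(x_1,x_2)\equiv H(x_1,x_2)-H(x_1,0)-H(0,x_2).$$
It is bilinear, and its rank is at most twice the length of $H$. If $F$ is bilinear, then $F^\flat=F$.

**Corollary 3.5.** Let $F$ be bilinear. If for every $\delta>0$ there is an $(F,\{0\},\delta)$-verifier of cost at most $s$, then $\underline R(F)\le12s$.

*Proof.* Here $e=0$ in Theorem 3.4, so $F$ is a limit of quadratic maps of length at most $6s$. Their mixed parts have rank at most $12s$ and converge to $F$. ∎

## 4. Condition Estimation

We bound the complexity of estimates within a factor (Section 4.1) and of estimates for the number of digits (Section 4.2), and then give a matching estimator (Section 4.3).

In the remaining proofs, $t\ge1$ is a large constant built into the verifier. The letter $\gamma$ and the $O$-terms denote bounds that are independent of $t$ and uniform over inputs with $\|x\|,\|y\|\le\rho$.

### 4.1. Estimates within a factor

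**Theorem 4.1.** Let $n\ge4$, $f\ge1$ and $p\equiv\lfloor(n-1)/3\rfloor$. For nonsingular upper triangular matrices of order $n$, the complexity $s$ of (1.2) with $c=1$ satisfies
$$s\ \ge\ \tfrac1{12}\,\underline R\langle p,p,p\rangle-1\ \ge\ \tfrac1{12}\,p^\omega-1 .$$

*Proof.* Let $x=(X,Y)$ and $y=C$, with matrices of order $p$. Set $F(X,Y)\equiv XY$ and $E\equiv C-XY$. Define $T\equiv\operatorname{diag}(T_0,\ t^2I_{n-3p})$, where
$$T_0\equiv\begin{bmatrix}I&tX&t^2C\\0&I&tY\\0&0&I\end{bmatrix},\qquad
T_0^{-1}=\begin{bmatrix}I&-tX&-t^2E\\0&I&-tY\\0&0&I\end{bmatrix}.$$
The entries of $T$ are affine in $(x,y)$, so forming $T$ is free. We have $t^2\le\|T\|=O(t^2)$. Consequently $\kappa(T)\ge t^4\|E\|$ always, and $\kappa(T)\le\gamma t^3$ if $E=0$.

For fixed $t$, the condition numbers of all these matrices are bounded by some $K$. Run an estimator of cost at most $s$ that is valid up to $K$, and accept if $\hat\kappa\le f\gamma t^3$.

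Every input with $E=0$ is accepted. Every accepted input has $\kappa(T)\le f^2\gamma t^3$, and hence $\|E\|\le f^2\gamma/t$. Letting $t\to\infty$ gives verifiers of cost at most $s+1$ for every tolerance. Apply Corollary 3.5 and Lemma 1.1. ∎

Inverting $T$ and taking Frobenius norms achieves $f=n$ with $O(n^{\omega+\epsilon})$ operations, for every $\epsilon>0$. Theorem 4.1 shows that no larger $f$ lowers the exponent. Since $T$ is its own triangular factor, the bound also applies to general matrices supplied with an LU or QR factorization.

### 4.2. Estimates for the number of digits

For large $c$, we chain many independent products so that their errors multiply. Errors of low rank can pass through such a chain undetected. We therefore need to know that matrix multiplication remains hard on subspaces of small codimension.

**Lemma 4.2.** Let $p=4q$ with $q\ge1$. Let $\mathcal X,\mathcal Y,\mathcal D$ be subspaces of $(\mathbb R^{p\times p})^r$ whose codimensions sum to at most $rp^2/32$. Then the restriction of
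$$\tau(X,Y,D)\equiv\sum_{j=1}^r\operatorname{trace}(X_jY_jD_j)$$
to $\mathcal X\times\mathcal Y\times\mathcal D$ has border rank at least $\frac r2(2q)^\omega$.

*Proof.* Complexify, and let $r_0$ be the border rank of the restriction. Consider all triples of subspaces with the given dimensions on which $\tau$ has border rank at most $r_0$. By Lemma 1.1, they form a nonempty Zariski closed subset of a product of Grassmannians. This subset is invariant under
$$(X_j,Y_j,D_j)\mapsto\big(G_{1j}X_jG_{2j}^{-1},\ G_{2j}Y_jG_{3j}^{-1},\ G_{3j}D_jG_{1j}^{-1}\big),$$
where the $G_{ij}$ are nonsingular and upper triangular.

A connected solvable linear algebraic group that acts on a nonempty complex projective variety has a fixed point [4, Theorem 10.4]. We may therefore assume that all three subspaces are invariant.

The diagonal matrices act on the matrix units with distinct weights, so each subspace is spanned by matrix units. If it contains the unit in position $(a,b)$ of block $j$, then triangular invariance shows that it contains all units $(a',b')$ of that block with $a'\le a$ and $b'\ge b$. Thus, if the unit $(a,b)$ is missing, at least $(p-a+1)\,b$ units of that block are missing.

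In total, at most $rq^2/2$ units are missing. So for at least $r/2$ indices $j$, the three subspaces together miss at most $q^2$ units of block $j$. For $q<a,b\le3q$ we have $(p-a+1)b>q^2$. Hence, in these blocks, all three subspaces contain every unit with $q<a,b\le3q$.

Restricting to these units gives a direct sum of at least $r/2$ copies of $\langle2q,2q,2q\rangle$. Apply Lemma 1.1. ∎

**Theorem 4.3.** Let $c\ge1$ be an integer, $n\ge10^4c$ and $f\ge1$. For nonsingular upper triangular matrices of order $n$, the complexity $s$ of (1.2) satisfies
$$s\ \ge\ 20\,c\,\Big(\frac{n}{10^4\,c}\Big)^{\omega}.$$

*Proof.* Set
$$q\equiv\lfloor n/(10^4c)\rfloor,\qquad p\equiv4q,\qquad r\equiv512c,\qquad k\equiv4cp .$$
Then $(4r+1)p\le n$. Let $x=(X_j,Y_j)_{j\le r}$ and $y=(C_j)_{j\le r}$, with matrices of order $p$. Define
$$F(x)\equiv(X_jY_j)_j,\qquad E_j\equiv C_j-X_jY_j,\qquad Z\equiv\Big\{(Z_j)_j:\ \sum_j\operatorname{rank}Z_j\le k\Big\}.$$

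*Step 1: A chain of products.* Let $L$ be the unit lower triangular matrix of the following system. Its unknowns are $u_0$ and $v_j,w_j,v_j',u_j\in\mathbb R^p$ for $1\le j\le r$, in this order, and its right-hand side is $b$:
$$\begin{aligned}
u_0&=b_0,\\
v_j&=Y_ju_{j-1}+b_{j1},\\
w_j&=C_ju_{j-1}-X_jv_j+b_{j2},\\
v_j'&=X_j^Tw_j+b_{j3},\\
u_j&=u_{j-1}+t\,(C_j^Tw_j-Y_j^Tv_j')+b_{j4}.
\end{aligned}$$
Let $T$ be $L^T$, padded with an identity matrix to order $n$. Its entries are affine in $(x,y)$, and $1\le\|T\|=O(t)$.

For $\|b\|\le1$, substitution gives
$$w_j=E_ju_{j-1}+O(1),\qquad u_j=M_ju_{j-1}+O(t),\qquad M_j\equiv I+tE_j^TE_j .$$
If all $E_j$ vanish, then all unknowns are $O(t)$, so $\kappa(T)\le\gamma t^2$.

For arbitrary $E_j$, take only $b_0$ nonzero. Then $u_r=M_r\cdots M_1b_0$, and therefore
$$\kappa(T)\ge\|M_r\cdots M_1\|\ge\Big(\prod_j\det M_j\Big)^{1/p}=\Big(\prod_{j,i}\big(1+t\,\sigma_i(E_j)^2\big)\Big)^{1/p},\tag{4.1}$$
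where $\sigma_i$ denotes the singular values.

*Step 2: The verifier.* Run an estimator of cost at most $s$ that is valid for all these matrices, and accept if $\hat\kappa\le f\gamma t^2$. Then (V1) holds.

An accepted input has $\kappa(T)\le(f^2\gamma t^2)^c$. If more than $k$ of the numbers $\sigma_i(E_j)$ exceeded $t^{-1/4}$, then (4.1) would give $\kappa(T)\ge t^{2c+1/(2p)}$. This is impossible for large $t$. Truncating the smaller singular values shows that
$$\operatorname{dist}\big((E_j)_j,Z\big)\le\sqrt{rp}\;t^{-1/4}.$$
So $(F,Z,\delta)$-verifiers of cost at most $s+1$ exist for every $\delta>0$.

*Step 3: Eliminating the low-rank error.* Given $\eta>0$, take $U$ and $e=(e_j)_j$ from Theorem 3.4. Choose $x_0\in U$ that maximizes $\sum_j\operatorname{rank}e_j$. Since rank is lower semicontinuous, each $e_j$ has constant rank $k_j$ near $x_0$, and $\sum_jk_j\le k$.

In the singular vector bases of $e_j(x_0)$, partition
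$$e_j=\begin{bmatrix}e_{11}&e_{12}\\e_{21}&e_{22}\end{bmatrix},$$
where $e_{11}(x_0)$ is nonsingular of order $k_j$ and the other three blocks vanish at $x_0$. Constant rank means that $e_{22}=e_{21}e_{11}^{-1}e_{12}$ near $x_0$. Hence
$$e_{22}^{(2)}=e_{21}^{(1)}\;e_{11}(x_0)^{-1}\,e_{12}^{(1)} .\tag{4.2}$$

Let $\mathcal V$ be the subspace of increments on which $e_{21}^{(1)}$ vanishes for all $j$. Its codimension is at most $kp$. So are the codimensions of
$$\mathcal X\equiv\{X:(X,0)\in\mathcal V\},\qquad\mathcal Y\equiv\{Y:(0,Y)\in\mathcal V\}.$$
Let $\mathcal D$ consist of the tuples $(D_j)_j$ for which each functional $\operatorname{trace}(\,\cdot\,D_j)$ depends only on the $(2,2)$ block. Its codimension is at most $2kp$. The three codimensions sum to at most $4kp=rp^2/32$.

By (4.2), the form $\sum_j\operatorname{trace}\big((e_j^{(2)})^\flat(X,Y)\,D_j\big)$ vanishes on $\mathcal X\times\mathcal Y\times\mathcal D$. Taking mixed parts in Theorem 3.4 now shows that the restriction of $\tau$ to these subspaces is within $O(\eta)$ of a form of rank at most $12(s+1)$.

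Let $\eta\to0$ along a sequence for which the three dimensions are constant and orthonormal bases of the subspaces converge. On the limiting subspaces, $\tau$ has border rank at most $12(s+1)$. Lemma 4.2 gives
$$12(s+1)\ge256\,c\,(2q)^\omega .$$
The claim follows from $2q\ge n/(10^4c)\ge1$. ∎

Selecting a precision requires only the number of digits of the condition number. Theorem 4.3 shows that a guaranteed estimate of this number, within any constant factor, still has exponent $\omega$.

### 4.3. A matching estimator

The following elementary estimator inverts only diagonal blocks.

**Lemma 4.4.** Let $T$ be nonsingular and upper triangular of order $n\ge2$, and let $1\le c\le n$ be an integer. Let $D$ be the block diagonal part of $T$, with at most $c$ blocks of order at most $\lceil n/c\rceil$. Then $\hat\kappa\equiv\|T\|_F\|D^{-1}\|_F$ satisfies (1.2) with $f=n$. For every $\epsilon>0$, it can be computed in $O(n^2+c\,(n/c)^{\omega+\epsilon})$ operations.

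*Proof.* The matrix $D^{-1}$ is the block diagonal part of $T^{-1}$, so $1\le\hat\kappa\le n\kappa(T)$.

Write $T=D(I-S)$ with $S\equiv D^{-1}(D-T)$. Then $S^c=0$ and $\|S\|\le\hat\kappa$. The Neumann series gives $\kappa(T)\le c\,\hat\kappa^c$, and thus $\hat\kappa\ge\kappa(T)^{1/c}/2$.

The operation count is that of $c$ triangular inversions and two Frobenius norms. ∎

**Corollary 4.5.** Let $0\le\beta<1$, $c=\lceil n^\beta\rceil$ and $f(n)\ge n$. The least operation count of a deterministic algorithm that satisfies (1.2) for all nonsingular upper triangular matrices of order $n$ is
$$n^{\max\{2,\ \omega-\beta(\omega-1)\}+o(1)} .$$

*Proof.* The algorithm must access every entry above the diagonal, because an ignored entry can be changed to make $\kappa(T)$ arbitrarily large. Combine this with Theorem 4.3 and Lemma 4.4. ∎

For comparison, take a Gaussian vector $g$. The estimate $\|T\|_F\|T^{-1}g\|$ needs $O(n^2)$ operations, and it satisfies (1.2) with $c=1$ and a polynomial $f$ with probability at least $0.99$ [13]. A deterministic estimator can match this exponent if and only if $\omega=2$.

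## 5. Preconditioning

We bound the complexity of guaranteed preconditioners (Section 5.1) and compare them with randomized ones (Section 5.2).

### 5.1. A lower bound

Freivalds [14] checks a matrix product on one random vector. We show that any preconditioner with the guarantee (1.3) identifies one coordinate vector on which it suffices to check.

**Theorem 5.1.** Let $m\ge2n\ge4$, $f\ge1$ and $0\le\theta<1$. Consider the problem of computing a nonsingular upper triangular $R$ that satisfies (1.3), given $A\in\mathbb R^{m\times n}$ of rank $n$. Its complexity $s$ satisfies
$$s\ \ge\ \tfrac1{144}\,\underline R\langle n,m,n\rangle-mn\ \ge\ \tfrac1{144}\,(mn^2)^{\omega/3}-mn .$$

*Proof.* Set $p\equiv\lfloor n/2\rfloor$ and $p'\equiv n-p$. Let $x=(X,Y)$ and $y=C$, where $X\in\mathbb R^{(m-n)\times p'}$, $Y\in\mathbb R^{p'\times p}$ and $C\in\mathbb R^{(m-n)\times p}$. Set $F(X,Y)\equiv XY$, $E\equiv C-XY$, and
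$$A\equiv\begin{bmatrix}I_{p'}&Y\\X&C\\0&t^{-1}I_p\end{bmatrix}.$$
The first and last block rows show that $A$ has rank $n$ and $\kappa(A)\le\gamma t$.

Let $R_A$ be the triangular factor in a thin QR factorization of $A$, and let $S$ be its trailing $p\times p$ block. For $v\in\mathbb R^p$,
$$\|Sv\|^2=\min_z\left\|A\begin{bmatrix}z-Yv\\v\end{bmatrix}\right\|^2=\min_z\Big(\|z\|^2+\|Xz+Ev\|^2\Big)+\frac{\|v\|^2}{t^2}.$$
Consequently,
$$\|Ev\|\le(1+\rho)\|Sv\|,\qquad\text{and}\qquad\|Sv\|=\|v\|/t\quad\text{if }Ev=0.\tag{5.1}$$

Let $R$ be a preconditioner returned for $A$, with trailing block $R_{22}$. The triangular matrix $R_AR^{-1}$ has the same singular values as $A_p$, and its trailing block is $SR_{22}^{-1}$. The trailing block of its inverse is $R_{22}S^{-1}$. Hence
$$\sigma_{\min}(A_p)\,\|R_{22}v\|\le\|Sv\|\le\sigma_{\max}(A_p)\,\|R_{22}v\|.\tag{5.2}$$

Let $v_1,\dots,v_p$ be the columns of $I_p$. The verifier proceeds as follows.

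1. Compute $R$ with a program of cost at most $s$ that is valid for $\kappa(A)\le\gamma t$.
2. Find an index $j$ that maximizes $\|R_{22}v_j\|$.
3. Accept if $Cv_j=X(Yv_j)$.

The last two steps cost at most $p(p+1)/2+p+(m-n)(p'+1)\le mn$.

Every input with $E=0$ is accepted. For an accepted input and any $i$, (5.1) and (5.2) give
$$\|Sv_i\|\le\sigma_{\max}(A_p)\,\|R_{22}v_j\|\le\kappa(A_p)\,\|Sv_j\|=\frac{\kappa(A_p)}t\le f\gamma^\theta\,t^{\theta-1}.$$
By (5.1), $\|E\|=O(t^{\theta-1})$, which tends to zero as $t\to\infty$. Corollary 3.5 yields
$$\underline R\langle m-n,p',p\rangle\le12(s+mn).$$

Finally, $m\le2(m-n)$, $n\le2p'$ and $n\le3p$. So $\langle m,n,n\rangle$ splits into at most twelve products that each fit into $\langle m-n,p',p\rangle$. Apply Lemma 1.1. ∎

The lower bound does not depend on $f$ or $\theta$. Accepting a poor preconditioner therefore does not reduce it.

### 5.2. Deterministic and randomized preconditioners

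**Corollary 5.2.** Let $\alpha\ge1$, $m=\lceil2n^\alpha\rceil$, $f(m,n)\ge1$ and $0\le\theta<1$. The least operation count of a deterministic algorithm that returns a triangular $R$ with (1.3), for all $A\in\mathbb R^{m\times n}$ of rank $n$, is $n^{\omega(\alpha)+o(1)}$.

*Proof.* Forming $A^TA$ and computing its Cholesky factor by block recursion attains this count, with $\kappa(A_p)=1$.

For the lower bound, take a matrix $A$ in which any $m-1$ rows have rank $n$. Suppose that the algorithm ignores an entry. Letting this entry grow preserves the rank and makes $\kappa(A)\to\infty$, while $R$ stays fixed. Since $\kappa(AR^{-1})\ge\kappa(A)/\kappa(R)$, this contradicts (1.3).

So the count is at least $mn$. Adding this to the bound in Theorem 5.1 shows that the count is at least $\underline R\langle n,m,n\rangle/288$. Apply Lemma 1.1. ∎

For these dimensions, a subsampled randomized Hadamard transform gives $\kappa(A_p)=O(1)$ with high probability [26]. With fast multiplication for the sketch's Gram matrix, it needs $(mn+n^\omega)\,n^{o(1)}$ operations.

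If $\omega=2$, the deterministic algorithm has the same exponent. If $\omega>2$, take $\alpha=\omega-1$. The randomized exponent is then $\omega$, while the deterministic exponent is at least $\omega(\omega+1)/3>\omega$. Thus randomness can be removed for all $\alpha$, without loss in the exponent, if and only if $\omega=2$.

**Remark 5.3 (Preconditioners that are not triangular).** Suppose that a program returns a general nonsingular $P$ for which $AP^{-1}$ satisfies the bound in (1.3). Guess an upper triangular $R$ and check that $R^TR=P^TP$. Then $AR^{-1}$ and $AP^{-1}$ have the same singular values, and the extra cost is $O(n^{\omega+\epsilon})$. For $\alpha>1$ and small $\epsilon$, this is negligible compared with $(mn^2)^{\omega/3}$. Hence Corollary 5.2 holds for general preconditioners when $\alpha>1$.

**Remark 5.4 (Scope of the lower bounds).** The bounds are relative to matrix multiplication, so they exceed the input size polynomially only if $\omega>2$.

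A program below the stated cost must fail on some real matrix with condition number at most a finite threshold $K$. We have not estimated $K$. The results therefore give no guarantee for one fixed format such as IEEE double precision, and they do not settle Demmel's conjecture in the bit model. General real inputs are essential to the argument, because products of integer matrices can be verified in $O(n^2)$ operations on very long numbers [19].

Finally, Theorem 5.1 concerns the computation of a preconditioner. It does not bound the cost of solving a single least squares problem by other means.
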